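\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
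\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\Xin}{X_{\mathrm{init}}}
\newcommand{\Nalg}{N_{\mathrm{alg}}}
\newcommand{\Gap}{\mathtt{Gap}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{The Optimal Sample Complexity of Decentralized Optimization\\
with Orthogonality Constraints for Every Number of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $d$ agents, each holding $l$ samples, has to minimize an average
cost over the $n\times p$ matrices with orthonormal columns. The VRSGT algorithm
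of Wang and Liu reaches an $\epsilon$-stationary point with
$O(d\sqrt l/\epsilon)$ sample gradients and $O(1/\epsilon)$ communication rounds.
We prove that, for every $p$ and all large $n$, the optimal number of sample
gradients is, up to absolute constants,
\[
\min\Big\{dl,\frac{\sigma^2}{\epsilon}\Big\}
+\min\Big\{\sqrt{dl},\ L\sqrt{\frac p\epsilon},\ \frac{L\Delta}{\epsilon}\Big\}
\frac{L\Delta}{\epsilon}.
\]
Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma^2$
is the gradient variance at the initial point. A gradient tracking algorithm
attains this bound on every connected network and still takes $O(1/\epsilon)$
rounds. Its leading term is smaller than that of VRSGT by a factor of at least
$\sqrt d$. Because the feasible set is compact, the bound can also be
polynomially smaller than the optimal Euclidean one. The lower bound covers all
randomized algorithms and holds already on the sphere.
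\end{abstract}

\section{Introduction}

We study the following problem, whose data are spread over the agents
$[d]:=\{1,\dots,d\}$ of a connected network:
\begin{equation}\label{eq:prob}
\min_{X\in\St} f(X):=\frac1d\sum_{i=1}^d f_i(X),
\qquad f_i(X):=\frac1l\sum_{j=1}^l f_i^{[j]}(X).
\end{equation}
The feasible set is the Stiefel manifold $\St=\{X\in\Rnp\mid X^\top X=I_p\}$, and
only agent $i$ can evaluate the sample costs $f_i^{[1]},\dots,f_i^{[l]}$. There
are $N:=dl$ samples in total. Principal component analysis and dual principal
component pursuit are typical examples \cite{WL}. In both, $N$ may be very large
while $p$ is small. We ask how many sample gradients are needed to find an
approximate stationary point, and how this number depends on $p$.

\subsection{Decentralized Formulation}

Agent $i$ keeps its own matrix $X_i$. We write $\bX=(X_1,\dots,X_d)$ for the
stack and $\bar X$ for its mean. One communication round multiplies a stack by a
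mixing matrix $W\in\bR^{d\times d}$. Let $J=\mathbf 1_d\mathbf 1_d^\top/d$.

\begin{assumption}\label{as:net}
$W=W^\top$, $W\mathbf 1_d=\mathbf 1_d$, the nonzero off-diagonal entries of $W$
correspond to links of the network, and $\lambda:=\norm{W-J}_2<1$.
\end{assumption}

The Riemannian gradient at $X\in\St$ is
$\grad f(X)=\nabla f(X)-X\sym(X^\top\nabla f(X))$. Wang and Liu \cite{WL} extend
it to infeasible points by
\[
G(X):=\tfrac12\nabla f(X)(3I_p-X^\top X)-X\sym(X^\top\nabla f(X)).
\]
We use their stationarity measure, weighted by the smoothness constant $L$ of
Assumption~\ref{as:smooth} so that it is homogeneous under rescaling of $f$.

\begin{definition}
A stack $\bX$ is $\epsilon$-stationary if $\Gap(\bX)\le\epsilon$, where
\[
\Gap(\bX):=\nF{G(\bar X)}^2+\frac{L^2}{d}\sum_{i=1}^d\nF{X_i-\bar X}^2
+L^2\nF{\bar X^\top\bar X-I_p}^2 .
\]
\end{definition}

This equals the gap of \cite{WL} when $L=1$ and dominates it when $L\ge1$. Note
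that $\epsilon$ bounds a \emph{squared} gradient norm.

\subsection{Existing Works}

\paragraph{Decentralized methods on the Stiefel manifold.}
The gradient tracking method DRGTA \cite{Chen} evaluates $O(dl/\epsilon)$ samples.
Later full-gradient methods replace its retractions by projections \cite{DH1} or
avoid them \cite{SunChen,LH1}. The closest work to ours is \cite{WL}. Its main
theorem bounds the expected gap of VRSGT by $C/(\sqrt lK)$ after $K$ epochs, from
which the authors derive $O(d\sqrt l/\epsilon)$ samples and $O(1/\epsilon)$
rounds. The constant $C$ depends on the network. It also grows with $l$, because
the penalty parameter must exceed a multiple of $\sqrt l$. In the online setting,
DPRSRM \cite{DH2} takes $O(\epsilon^{-3/2})$ iterations with $O(1)$ samples per
agent, and PLADOS \cite{LH2} has linear speedup at the rate $O(\epsilon^{-2})$.

\paragraph{Variance reduction.}
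Recursive estimators \cite{SARAH,SPIDER} solve unconstrained problems with
$O(N+\sqrt NL\Delta/\epsilon)$ samples. If the gradient variance is at most
$\bar\sigma^2$ at every point, they also give
$O(\bar\sigma^2/\epsilon+\bar\sigma L\Delta/\epsilon^{3/2})$ for small $\epsilon$.
Both rates have centralized Riemannian counterparts \cite{ZYF}. Decentralized
unconstrained versions appear in \cite{SLH,XKK,DESTRESS,DEAREST}. The last two
attain the first rate, and DEAREST \cite{DEAREST} does so in
$O(L\Delta/(\epsilon\sqrt{1-\lambda}))$ rounds up to logarithms.

\paragraph{Lower bounds.}
In Euclidean space the two rates above are optimal \cite{SPIDER,ZG,Arjevani}, by
constructions that build on the chain of Carmon et al.\ \cite{Carmon}. Peng, Tang
and Jia \cite{Peng} recently proved the finite-sum bound for individually smooth
samples with a technique called dense weak hiding; see also \cite{Wu}. These
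results do not settle \eqref{eq:prob} for a given $p$. The finite-sum chains end
at squared distance of order $\sqrt N\Delta/L$ from the start, whereas $\St$ has
squared diameter $4p$.

\subsection{Our Contributions}

Let $\Delta$ bound the initial gap and let $\sigma^2$ bound the gradient variance
at the initial point, as in \eqref{eq:init}. Put
\begin{equation}\label{eq:Q}
\kappa:=\frac{L\Delta}{\epsilon},\qquad
q_*:=\min\Big\{\sqrt N,\ L\sqrt{\frac p\epsilon},\ \kappa\Big\},\qquad
\cQ:=\min\Big\{N,\frac{\sigma^2}{\epsilon}\Big\}+q_*\kappa .
\end{equation}

\begin{enumerate}
\item We give an anchored recursive gradient tracking algorithm (ARGT) that needs
$O(\cQ)$ samples under the smoothness condition of \cite{WL}
(Theorem~\ref{thm:upper}). The hidden constant is absolute. After a logarithmic
warm-up, ARGT takes $O(\kappa\log(2+d/q_*)/\sqrt{1-\lambda})$ rounds.
Table~\ref{tb} compares it with earlier methods.

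\item We prove that every randomized algorithm needs $\Omega(\cQ)$ samples, for
each $d$, $l$ and $p$, once $n$ is large (Theorem~\ref{thm:lower}). This holds
even if communication is free and every sample cost is $L$-smooth.

\item It follows that the Euclidean rates are not optimal on $\St$ when $p$ is
fixed. For example, let $L=\Delta=p=1$, $N=\epsilon^{-3/2}$ and
$\sigma=\epsilon^{-1/4}$. Both recursive rates quoted above are then at least
$\epsilon^{-7/4}$, while the true complexity is $\Theta(\epsilon^{-3/2})$. To our
knowledge this is new even for a single agent.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Total cost of reaching accuracy $\epsilon$, with $L$ and $\Delta$ treated
as constants. Rounds are for a fixed network. The first three rows hide further
problem and network constants.}
\label{tb}
\begin{tabular}{c|c|c}
\toprule
Algorithm & Samples & Rounds\\
\midrule
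DRGTA \cite{Chen} & $O(dl/\epsilon)$ & $O(1/\epsilon)$\\
VRSGT \cite{WL} & $O(d\sqrt l/\epsilon)$ & $O(1/\epsilon)$\\
DPRSRM \cite{DH2} & $O(d/\epsilon^{3/2})$ & $O(1/\epsilon^{3/2})$\\
\midrule
ARGT (Theorem~\ref{thm:upper}) &
$O\big(\min\{dl,\sigma^2/\epsilon\}+\min\{\sqrt{dl},\sqrt{p/\epsilon},1/\epsilon\}/\epsilon\big)$
& $O(1/\epsilon)$\\
Lower bound (Theorem~\ref{thm:lower}) & the same order as ARGT & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

For matrices, $\ip{\cdot,\cdot}$ is the trace inner product,
$\sym A=(A+A^\top)/2$, and $\nF\cdot$, $\norm\cdot_2$, $\norm\cdot_*$ are the
Frobenius, spectral and nuclear norms. For vectors, $\norm\cdot$ is the Euclidean
norm. For stacks we set $\norm{\bY}^2:=\frac1d\sum_i\nF{Y_i}^2$. A single matrix
is identified with the stack of its $d$ copies, and maps on matrices act on stacks
agent by agent. In theorems and proofs, $c$, $C$ and the constants in $O(\cdot)$
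are positive and absolute. Unnumbered constants may change from line to line.

\section{Algorithm Design}

ARGT has two ingredients. One uses the bounded diameter of $\St$ to save samples.
The other keeps the projection onto $\St$ stable when the agents agree only in
mean square.

\subsection{Anchored Gradient Estimation}

Let $(Z_{ij})$ be an array of matrices, one per sample, and let $b\ge1$ be an
integer. We define a random stack $\cE_b(Z_{ij})$ as follows. If $b\ge N$, its
$i$-th entry is $\frac1l\sum_jZ_{ij}$. Otherwise the agents use a common random
seed to draw $b$ independent uniform pairs $(i_s,j_s)\in[d]\times[l]$, and the
$i$-th entry is $\frac db\sum_{s:\,i_s=i}Z_{ij_s}$.

In both cases the $i$-th entry has mean $\frac1l\sum_jZ_{ij}$. Let $\bfE$ be the
deviation of the stack from its expectation, and let
$\zeta^2=\frac1N\sum_{i,j}\nF{Z_{ij}}^2$. Adding the variances of the independent
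draws gives
\begin{equation}\label{eq:var}
\bE\nF{\bar E}^2\le\zeta^2/b,\qquad \bE\norm{\bfE}^2\le d\zeta^2/b .
\end{equation}
In the first bound, $\zeta^2$ may be replaced by the variance of the array. We
abbreviate
\[
\cE_b(\bX,\bX'):=\cE_b\big(\nabla f_i^{[j]}(X_i)-\nabla f_i^{[j]}(X_i')\big).
\]

A recursive estimator \cite{SARAH,SPIDER} accumulates such differences and must be
restarted periodically. VRSGT restarts with a full pass over the data. We keep the
initial estimate $\bS^0$ as an anchor and restart from $\bS^0+\cE_b(\bX,\bX^0)$.
Feasible points are at most $2\sqrt p$ apart, so $b=O(L^2p/\epsilon)$ is enough
whatever $N$ and $\sigma$ are. The anchor is an SVRG control variate \cite{SVRG},
and nesting estimators goes back to \cite{SNVRG}. Compactness means that the
anchor never has to be renewed.

\subsection{Projection under Inexact Consensus}

For $Y\in\Rnp$, let $\cP(Y)$ be any polar factor of $Y$, that is, any $U\in\St$
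with $Y=UH$ and $H$ symmetric positive semidefinite. It is a point of $\St$
nearest to $Y$. As in \cite{DH1}, the agents project after mixing. The next lemma
makes no assumption on $Y$. Hence only the \emph{mean} of the mixed iterates has
to stay near $\St$.

\begin{lemma}\label{le:polar}
Let $Y\in\Rnp$.
\begin{enumerate}
\item[(a)] If all singular values of $Y'$ are at least $s>0$, then
$\nF{\cP(Y)-\cP(Y')}\le\frac2s\nF{Y-Y'}$.
\item[(b)] For $V\in\St$ and $v\in\bR^p$,
$\norm{(\cP(Y)-V)v}\le2\norm{(Y-V)v}+\norm{(Y-V)^\top Vv}$.
\end{enumerate}
\end{lemma}

Part (a) is a classical perturbation bound, cf.\ \cite{RCLi}. Part (b) controls
one direction at a time, which keeps $p$ and $d$ out of the stepsize. Both are
proved in Appendix~\ref{ap:polar}. We also use the projection $\Pi$ onto the convex
set $\{D\mid\norm D_2\le L\}$. It truncates singular values at $L$ and is
nonexpansive in the Frobenius norm.

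\subsection{Algorithmic Development}

We mix with Chebyshev acceleration \cite{Scaman}. For $\rho\in(0,1)$, let
$t=\lceil\log(2/\rho)/\sqrt{1-\lambda}\rceil$ and
$\cW_\rho:=\mathsf T_t(W/\lambda)/\mathsf T_t(1/\lambda)$, where $\mathsf T_t$ is
the Chebyshev polynomial. If $\lambda=0$, let $\cW_\rho:=W$. Applying $\cW_\rho$
costs at most $t$ rounds and preserves means. Since
$\operatorname{arccosh}(1/\lambda)\ge\sqrt{1-\lambda}$, we have
$\norm{\cW_\rho-J}_2\le\rho$. As in \cite{SLH,WL,DEAREST}, an iteration updates
three stacks.

\paragraph{Step 1: $\bX$-update.}
Every agent steps along its truncated direction, mixes, and projects.

\paragraph{Step 2: $\bS$-update.}
The gradient estimates are advanced with $q$ samples drawn from the whole network.
Every $q$-th iteration restarts from the anchor with $q^2$ samples.

\paragraph{Step 3: $\bD$-update.}
The directions track the mean of the estimates, so that $\bar D^k=\bar S^k$.

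\begin{algorithm}[ht]
\caption{Anchored Recursive Gradient Tracking (ARGT).}\label{alg}
\KwIn{$\Xin\in\St$, stepsize $\eta$, integers $K,q,b_0$, mixing accuracies $\rho,\rho_0$.}
$\bX^0:=\bY^0:=\Xin$,\quad $\bS^0:=\cE_{b_0}\big(\nabla f_i^{[j]}(\Xin)\big)$,\quad
$\bD^0:=\cW_{\rho_0}\bS^0$\;
\For{$k=0,\dots,K-1$}{
 $\bY^{k+1}:=\cW_\rho\big(\bX^k-\eta\,\Pi(\bD^k)\big)$,\quad $\bX^{k+1}:=\cP(\bY^{k+1})$\;
 \eIf{$q$ divides $k+1$}
 {$\bS^{k+1}:=\bS^0+\cE_{q^2}(\bX^{k+1},\bX^0)$\;}
 {$\bS^{k+1}:=\bS^k+\cE_{q}(\bX^{k+1},\bX^k)$\;}
 $\bD^{k+1}:=\cW_\rho\big(\bD^k+\bS^{k+1}-\bS^k\big)$\;
}
\KwOut{$\bX^{\mathrm{out}}:=\bX^k$ for a common index $k$ uniform in $[K]$.}
\end{algorithm}

Each call of $\cE$ uses fresh draws. Algorithm~\ref{alg} evaluates at most
$\min\{N,b_0\}+4qK$ sample gradients, and each agent carries a fraction $1/d$ of
the work in expectation. Unlike VRSGT, it computes singular value decompositions.
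These cost $O(np^2)$ operations, the same order as the matrix products in VRSGT.

\section{Convergence Analysis}

Let $\cB:=\{X\in\Rnp\mid\norm X_2\le2\}$.

\begin{assumption}\label{as:smooth}
The sample costs are differentiable, and for all $i\in[d]$ and $X,X'\in\cB$,
\[
\frac1l\sum_{j=1}^l\nF{\nabla f_i^{[j]}(X)-\nabla f_i^{[j]}(X')}^2
\le L^2\nF{X-X'}^2,\qquad \norm{\nabla f(X)}_2\le L .
\]
\end{assumption}

The first inequality is Assumption~2 of \cite{WL} on the bounded set $\cB$. The
second concerns only the global cost and can always be met by enlarging $L$. Let
$\Delta>0$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:init}
f(\Xin)-\min_{\St}f\le\Delta,\qquad
\frac1N\sum_{i,j}\nF{\nabla f_i^{[j]}(\Xin)-\nabla f(\Xin)}^2\le\sigma^2 .
\end{equation}
Such numbers always exist. On $\St$ we have
$f(X)-f(X')\le L\norm{X-X'}_*\le2Lp$, so we take $\Delta\le2Lp$ throughout.

\begin{theorem}\label{thm:upper}
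Let Assumptions~\ref{as:net} and~\ref{as:smooth} hold, let
$0<\epsilon\le L\Delta$, and put $\nu=\sqrt\epsilon/33$. Run Algorithm~\ref{alg}
with
\begin{gather*}
\eta=\frac1{100L},\qquad K=\Big\lceil\frac{L\Delta}{\nu^2}\Big\rceil,\qquad
q=\min\Big\{\lceil\sqrt N\rceil,\Big\lceil\frac{2L\sqrt p}{\nu}\Big\rceil,K\Big\},
\qquad b_0=1+\Big\lfloor\frac{\sigma^2}{\nu^2}\Big\rfloor,\\
\rho=\frac1{100}\min\Big\{1,\sqrt{\frac qd}\Big\},\qquad
\rho_0=\frac{\nu}{\sqrt{2d(\sigma^2+L^2p)}} .
\end{gather*}
Then $\bE[\Gap(\bX^{\mathrm{out}})]\le\epsilon$. In the notation \eqref{eq:Q}, the
network evaluates $O(\cQ)$ sample gradients, and the number of rounds is
\[
O\bigg(\frac1{\sqrt{1-\lambda}}\Big[\kappa\log\Big(2+\frac d{q_*}\Big)
+\log\Big(2+\frac{d(\sigma^2+L^2p)}{\epsilon}\Big)\Big]\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:upper}. The sample count is always
$O(dl+\sqrt{dl}\,L\Delta/\epsilon)$, and it stays bounded as $d$ and $l$ grow with
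the other parameters fixed. The first logarithm is a constant when $d\le q_*$. For
small $\epsilon$ this condition reads $d\le l$.

\section{Optimality Analysis}

For the lower bound, an algorithm is any randomized procedure that adaptively
queries triples $(i,j,X)$ with $X\in\Rnp$, receives $f_i^{[j]}(X)$ and
$\nabla f_i^{[j]}(X)$, and finally outputs a stack. It knows $\Xin$ and all
parameters, and it may communicate for free.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
$d,l,p\ge1$, $L>0$, $\sigma\ge0$, $0<\Delta\le2Lp$,
$0<\epsilon\le cL\min\{L,\Delta\}$, $n\ge Cp\kappa\log\kappa$ and $\Xin\in\St$.
Consider the $C^\infty$ instances that satisfy Assumption~\ref{as:smooth} and
\eqref{eq:init} and in which every $\nabla f_i^{[j]}$ is $L$-Lipschitz on $\cB$.
If an algorithm achieves $\bE[\Gap]\le\epsilon$ on all of them, then its
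worst-case expected number of queries on them is at least $c\cQ$.
\end{theorem}

The proof, in Appendix~\ref{ap:lower}, starts from dense weak hiding \cite{Peng}.
Each stage of a chain has a secret direction that is spread thinly over all the
samples. Compactness creates two new difficulties.

First, the chain is too long to fit in the manifold. We make each finished stage
return to zero, and we record its completion in a variable of much smaller scale.
At an approximate stationary point at most three stages are then far from zero.

Second, a function on $\St$ also has maximizers and saddle points, and the
algorithm may output any of them. We start from a linear function and plant the
chain near all its stationary points at once. A spectral projector chooses the
sign with which the chain enters.

\section{Concluding Remarks}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the sample complexity of
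\eqref{eq:prob} up to absolute constants, jointly in $d$, $l$, $p$, $L$, $\Delta$,
$\sigma$ and small $\epsilon$. The lower bound needs $n$ to be large, and better
rates may hold for small $n$. We do not claim that the number of rounds is
optimal. The constants in Theorem~\ref{thm:upper} were chosen for a short proof,
and we have not tested ARGT numerically.

\begin{appendices}

\section{Proof of Lemma~\ref{le:polar}}\label{ap:polar}

\begin{proof}
Write $Y=UH$ and $Y'=U'H'$ with $U=\cP(Y)$ and $U'=\cP(Y')$. Then
\[
\ip{Y',U'-U}=\tfrac12\tr\big(H'(U'-U)^\top(U'-U)\big)\ge\tfrac s2\nF{U'-U}^2 .
\]
In the same way $\ip{Y,U-U'}\ge0$. Adding the two inequalities and applying the
Cauchy--Schwarz inequality proves (a).

For (b), let $E=Y-V$. Then $U-V=E-U(H-I_p)$ and $H^2-I_p=Y^\top E+E^\top V$. Hence
\[
H-I_p=(H+I_p)^{-1}HU^\top E+(H+I_p)^{-1}E^\top V .
\]
Both $(H+I_p)^{-1}H$ and $(H+I_p)^{-1}$ have spectral norm at most one, which
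gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

Dividing all costs by $L$ turns $(L,\Delta,\sigma,\epsilon)$ into
$(1,\Delta/L,\sigma/L,\epsilon/L^2)$. This changes neither \eqref{eq:Q} nor the
iterates $\bX^k$. \emph{We therefore set $L=1$ in this appendix and the next.}
Varying one factor at a time in the definition of $G$ gives
\begin{equation}\label{eq:Glip}
\nF{G(X)-G(X')}\le\big(\tfrac32+2+2+2+4\big)\nF{X-X'}\le12\nF{X-X'},
\qquad X,X'\in\cB .
\end{equation}
We follow the feasible points $V^k:=\cP(\bar Y^k)$, starting from $V^0=\Xin$.

\begin{lemma}\label{le:safe}
On every run and for every $k$, the singular values of $\bar Y^k$ are at least
$1/2$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Since all $X_i^k$ are feasible,
\[
\Sigma_k:=I_p-(\bar X^k)^\top\bar X^k
=\frac1d\sum_i(X_i^k-\bar X^k)^\top(X_i^k-\bar X^k).
\]
We have $\Sigma_0=0$. Suppose $\norm{\Sigma_k}_2\le0.01$. Then the singular values
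of $\bar X^k$ lie in $[0.99,1]$. As $\eta\norm{\Pi(D_i^k)}_2\le0.01$, those of
$\bar Y^{k+1}$ lie in $[0.98,1.01]$. In particular
$\norm{\bar Y^{k+1}-V^{k+1}}_2\le0.02$. It remains to show
$\norm{\Sigma_{k+1}}_2\le0.01$.

Drop the index $k+1$ and fix a unit vector $v$. The stack $\bY-\bar Y$ is obtained
by applying $\cW_\rho-J$ to matrices of spectral norm at most $1.01$. So the root
mean square over $i$ of $\norm{(Y_i-\bar Y)v}$ is at most $1.01\rho$, and so is
that of $\norm{(Y_i-\bar Y)^\top Vv}$. Lemma~\ref{le:polar}(b) now gives
\[
(v^\top\Sigma_{k+1}v)^{1/2}\le\Big(\frac1d\sum_i\norm{(X_i-V)v}^2\Big)^{1/2}
\le3(1.01\rho+0.02)\le0.1 .\qedhere
\]
\end{proof}

For a random sequence of stacks or matrices, let
$\av{Z^k}:=(\frac1K\sum_{k=0}^{K-1}\bE\norm{Z^k}^2)^{1/2}$. This quantity obeys the
triangle inequality. Define
\[
\mathsf a=\av{V^{k+1}-V^k},\quad \mathsf x=\av{\bX^{k+1}-V^{k+1}},\quad
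\mathsf m=\av{\bX^{k+1}-\bX^k},\quad \mathsf g=\av{\bD^k-\nabla f(V^k)}.
\]
Since $\bX^0=V^0$, we have $\av{\bX^k-V^k}\le\mathsf x$ and
$\mathsf m\le\mathsf a+2\mathsf x$.

\begin{lemma}\label{le:err}
It holds that $\mathsf x\le\eta\mathsf g/24$ and
$\mathsf g\le2.01\mathsf a+4.01\nu$.
\end{lemma}

\begin{proof}
\emph{Consensus.} The matrix $\cW_\rho-J$ annihilates constant stacks, and $\Pi$
fixes $\nabla f(V^k)$. By Lemmas~\ref{le:polar}(a) and~\ref{le:safe},
\[
\norm{\bX^{k+1}-V^{k+1}}\le4\norm{\bY^{k+1}-\bar Y^{k+1}}
\le4\rho\big(\norm{\bX^k-V^k}+\eta\norm{\bD^k-\nabla f(V^k)}\big).
\]
Thus $\mathsf x\le0.04(\mathsf x+\eta\mathsf g)$, which is the first claim.

\emph{Estimation.} Let $E_i^k:=S_i^k-S_i^0-\nabla f_i(X_i^k)+\nabla f_i(\Xin)$. For
$\cE_b(\bX,\bX')$, the bounds \eqref{eq:var} hold with $\zeta\le\norm{\bX-\bX'}$.
Fix $k\le K-1$ and put $k_0=q\lfloor k/q\rfloor$. If $k_0=0$ or $q^2\ge N$, then
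$\bfE^{k_0}=0$. Otherwise $q<K$ and $q<\sqrt N$, so $q\ge2\sqrt p/\nu$, and the
restart at $k_0$ has $\zeta^2/q^2\le4p/q^2\le\nu^2$. The increments of $\bfE$ from
$k_0$ to $k$ are martingale differences. Therefore
\begin{equation}\label{eq:est}
\max\Big\{\bE\nF{\bar E^k}^2,\ \frac1d\bE\norm{\bfE^k}^2\Big\}
\le\nu^2+\frac1q\sum_{t=k_0}^{k-1}\bE\norm{\bX^{t+1}-\bX^t}^2 .
\end{equation}
Averaging over $k$ gives $\av{\bar E^k}\le\nu+\mathsf m$. The choice of $b_0$ gives
$\bE\nF{\bar S^0-\nabla f(\Xin)}^2\le\nu^2$. Since $\bar D^k=\bar S^k$ and each
$\nabla f_i$ is $1$-Lipschitz,
\begin{equation}\label{eq:mean}
\av{\bar D^k-\nabla f(V^k)}\le\mathsf m+\mathsf x+2\nu .
\end{equation}

\emph{Tracking.} Let $1\le k\le K-1$. If $q$ does not divide $k$, then
$\bE\norm{\bfE^k-\bfE^{k-1}}^2\le\frac dq\bE\norm{\bX^k-\bX^{k-1}}^2$. If $q$
divides $k$, then $\bfE^k$ has conditional mean zero given the past, and
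\eqref{eq:est} yields
\[
\bE\norm{\bfE^k-\bfE^{k-1}}^2=\bE\norm{\bfE^k}^2+\bE\norm{\bfE^{k-1}}^2
\le2d\nu^2+\frac dq\sum_{t=k-q}^{k-2}\bE\norm{\bX^{t+1}-\bX^t}^2 .
\]
The second case occurs at most $K/q$ times. With $\bS^{-1}:=\bS^0$, we obtain
\[
\rho\av{\bS^k-\bS^{k-1}}\le\rho\mathsf m+\rho\sqrt{2d/q}\,(\mathsf m+\nu)
\le0.025(\mathsf m+\nu).
\]
By \eqref{eq:var}, $\bE\norm{\bS^0}^2\le2d(\sigma^2+p)$, so
$\bE\norm{\bD^0-\bar D^0}^2\le\nu^2$. For $k\ge1$,
\[
\norm{\bD^k-\bar D^k}\le\rho\norm{\bD^{k-1}-\bar D^{k-1}}+\rho\norm{\bS^k-\bS^{k-1}} .
\]
Hence $0.99\av{\bD^k-\bar D^k}\le\nu+0.025(\mathsf m+\nu)$, and so
$\av{\bD^k-\bar D^k}\le\mathsf m+2\nu$. Adding \eqref{eq:mean} gives
$\mathsf g\le2\mathsf a+5\mathsf x+4\nu$. The second claim follows from
$\mathsf x\le\mathsf g/2400$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Define $R^k$ by $\bar Y^{k+1}=V^k-\eta(\nabla f(V^k)+R^k)$. The update rule and
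Lemma~\ref{le:err} give
$\av{R^k}\le\mathsf x/\eta+\mathsf g\le3\mathsf a+5\nu$.

Let $A^k=V^{k+1}-V^k$. The point $V^{k+1}$ is at least as close to $\bar Y^{k+1}$
as $V^k$ is, so $\nF{A^k}^2+2\eta\ip{A^k,\nabla f(V^k)+R^k}\le0$. As $\nabla f$ is
$1$-Lipschitz on the convex set $\cB$,
\[
f(V^{k+1})\le f(V^k)-49\nF{A^k}^2+\nF{R^k}\nF{A^k}.
\]
Averaging and using $\Delta/K\le\nu^2$, we find
$46\mathsf a^2\le\nu^2+5\mathsf a\nu$. It follows that $\mathsf a\le\nu/4$,
$\av{R^k}\le6\nu$, $\mathsf g\le5\nu$ and $\mathsf x\le\nu/480$.

The matrix $\nabla f(V^k)+R^k+A^k/\eta=(V^{k+1}-\bar Y^{k+1})/\eta$ equals
$V^{k+1}$ times a symmetric matrix, so it is normal to $\St$ at $V^{k+1}$. Since
$\grad f$ is the tangential part of $\nabla f$,
\[
\av{\grad f(V^{k+1})}\le101\mathsf a+\av{R^k}\le32\nu .
\]
For a stack $\bX$ of feasible matrices and $V\in\St$, \eqref{eq:Glip} gives
\[
\Gap(\bX)^{1/2}\le\nF{\grad f(V)}+(12+1+2)\norm{\bX-V}.
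\]
Therefore
$\bE[\Gap(\bX^{\mathrm{out}})]\le(32\nu+15\mathsf x)^2\le(33\nu)^2=\epsilon$.

Finally, $\epsilon\le\Delta\le2p$ implies $K=\Theta(\kappa)$ and $q=\Theta(q_*)$.
So $\min\{N,b_0\}+4qK=O(\cQ)$. The algorithm applies $\cW_{\rho_0}$ once and
$\cW_\rho$ twice per iteration, which gives the stated number of rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We build a hard finite sum inside a Euclidean ball, transfer it to $\St$, and then
choose the parameters.

\subsection{A Chain That Fits in a Ball}

Fix nondecreasing $C^\infty$ functions $\Psi_1,\Psi_2:\bR\to[0,1]$ that rise from
$0$ to $1$ on $[1/4,3/8]$ and on $[3/8,1/2]$, respectively. Let $\Gamma$ bound
their first derivatives, and put $A_1=8+32\Gamma$ and $A_2=A_1(1+4\Gamma)$.

Let $T,B,n_0$ be positive integers and let $u_0\in\bR^{n_0}$ be a fixed unit vector.
The \emph{data} are independent Gaussian vectors $a_{kj}\in\bR^{n_0}$, $k\in[T]$,
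$j\in[B]$, with mean zero and covariance $I/n_0$. Put $u_k=B^{-1/2}\sum_ja_{kj}$.
The data are \emph{regular} if $\norm{a_{kj}}\le2$ and $0.9\le\norm{u_k}\le1.1$ for
all $k,j$.

The variables are $z=(z_0,\dots,z_T)$ and $y=(y_0,\dots,y_T)$, with blocks in
$\bR^{n_0}$. With $\varphi(x)=x/\sqrt{1+\norm x^2}$, define
\[
t_k=\ip{u_k,\varphi(z_k)},\qquad \tau_k=\ip{u_k,\varphi(y_k)},\qquad
t_{kj}=\sqrt B\ip{a_{kj},\varphi(z_k)},
\]
and set $t_k=\tau_k=0$ for $k\notin\{0,\dots,T\}$. For $j\in[B]$ let
\begin{align}
R_j(z,y)={}&A_1\sum_{k=1}^T\Psi_2(t_{k-1})(t_{kj}-2)+8\tau_0\notag\\
&+\sum_{k=0}^T\Big[8\Psi_1(t_k)(\tau_k-2)+8\Psi_1(\tau_{k+1})(\tau_k+2)
+A_2\Psi_2(\tau_k)(3+t_k-t_{k-2})\Big].\label{eq:R}
\end{align}
The first sum and the map $\varphi$ are a Gaussian variant of the construction in
\cite{Peng}. The second line is the new part. There $z_k$ switches on its record
$y_k$, each record keeps the preceding one on, and $y_k$ supports $z_k$ only until
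$y_{k+2}$ is on.

The mean $R=\frac1B\sum_jR_j$ is given by \eqref{eq:R} with $t_k$ in place of
$t_{kj}$. Thus $\nabla_{z_k}R=\alpha_k\nabla t_k$ and
$\nabla_{y_k}R=\beta_k\nabla\tau_k$ for scalars $\alpha_k,\beta_k$. Write
$\omega_k=\Psi_2(\tau_k)-\Psi_2(\tau_{k+2})$. For regular data we have
$|t_k|,|\tau_k|\le1.1$, so $|\alpha_k|,|\beta_k|\le C$ and
\begin{align}
\alpha_k&=A_1\Psi_2(t_{k-1})+A_2\omega_k-8\Psi_1'(t_k)(2-\tau_k)
-1_{k<T}A_1\Psi_2'(t_k)(2-t_{k+1}),\label{eq:alpha}\\
\beta_k&\ge8\big(1_{k=0}+\Psi_1(t_k)+\Psi_1(\tau_{k+1})\big).\label{eq:beta}
\end{align}

\begin{lemma}\label{le:resp}
Let $\norm u\ge0.9$ and $t(x)=\ip{u,\varphi(x)}$. Then
$\ip{\nabla t(x),x}=t(x)/(1+\norm x^2)$. If $\norm{\mu x-\alpha\nabla t(x)}\le0.1$
for some $\mu\in[1,2]$ and $\alpha\ge8$, then $t(x)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\gamma=(1+\norm x^2)^{-1/2}$, and split $u=u_\parallel+u_\perp$ along and
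across $x$. Then $\nabla t=\gamma^3u_\parallel+\gamma u_\perp$, which gives the
identity. If $\norm x\le1$, then
$\alpha\norm{\nabla t}\ge7.2\cdot2^{-3/2}>2.1$, contradicting the hypothesis. So
$\norm x>1$. With $\hat x=x/\norm x$, the hypothesis gives
$\alpha\gamma^3\ip{u,\hat x}\ge0.9$ and $\alpha\gamma\norm{u_\perp}\le0.1$. Hence
$\ip{u,\hat x}\ge9\norm{u_\perp}$, and so $\ip{u,\hat x}\ge0.8$. Finally
$t(x)=\gamma\norm x\ip{u,\hat x}\ge0.8/\sqrt2>1/2$.
\end{proof}

\begin{lemma}\label{le:chain}
Let the data be regular, $\mu_z\ge1$ and $\mu_y\in[1,2]$. Suppose that
$\norm{\mu_zz-\nabla_zR}\le0.1$ and $\norm{\mu_yy-\nabla_yR}\le0.1$. Then
$\norm z\le C$. If also $\mu_z\le2$, then $\tau_T\ge1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:beta} and Lemma~\ref{le:resp}, we have $\tau_0\ge1/2$, and
$\tau_k\ge1/2$ whenever $t_k\ge3/8$ or $\tau_{k+1}\ge3/8$. Let $k^*$ be the largest
index with $\tau_{k^*}\ge1/2$. Then
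\[
\tau_k\ge\tfrac12\quad(0\le k\le k^*),\qquad
t_k<\tfrac38\ \text{ and }\ \tau_{k+1}<\tfrac38\quad(k>k^*).
\]
Consequently $\omega_k=0$ for $|k-k^*|\ge2$, $\omega_{k^*}=1$ and
$\omega_{k^*+1}\ge0$.

Let $e_k=\mu_zz_k-\alpha_k\nabla t_k$. Suppose that $\omega_k=0$ and
$t_{k-1}\le3/8$. By \eqref{eq:alpha}, $\alpha_k\le0$, and $\alpha_k=0$ unless
$t_k>0$. So $\alpha_kt_k\le0$, and the identity in Lemma~\ref{le:resp} gives
$\ip{e_k,z_k}\ge\norm{z_k}^2$. Thus $\norm{z_k}\le\norm{e_k}$ and $t_k\le0.11$. This
argument applies to every $k\ge k^*+2$. By induction from $t_{-1}=0$, it also
applies to $k=0,\dots,k^*-2$. At most three blocks remain, and each has norm at most
$C$ because $|\alpha_k|\le C$. Since $\sum_k\norm{e_k}^2\le0.01$, we get
$\norm z\le C$.

Now let $\mu_z\le2$ and suppose $k^*<T$. By \eqref{eq:alpha},
$\alpha_{k^*}\ge A_2-32\Gamma-4A_1\Gamma=8$, so $t_{k^*}\ge1/2$. As
$t_{k^*+1}<3/8$, we have $\Psi_2'(t_{k^*+1})=0$ and
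$\alpha_{k^*+1}\ge A_1-32\Gamma=8$. Lemma~\ref{le:resp} then gives
$t_{k^*+1}\ge1/2$, a contradiction.
\end{proof}

For $r>0$, we use the coordinates $w=(B^{1/4}rz,\,ry)\in\bR^m$, where
$m=2(T+1)n_0$. Define
\begin{align*}
\tilde F_j(w)&=r^2\big(\tfrac12\norm z^2+\tfrac12\norm y^2-R_j(z,y)\big),\\
F_j(w)&=\tfrac12\Psi_1(\norm w)\norm w^2+c_0\big(1-\Psi_2(\norm w)\big)\tilde F_j(w),
\qquad F=\frac1B\sum_jF_j .
\end{align*}

\begin{proposition}\label{pr:ball}
There are absolute constants $c_0,c_1\in(0,1)$ such that the following holds for
regular data whenever
\begin{equation}\label{eq:fit}
Tr^2\le c_1,\qquad \sqrt B\,r^2\le c_1 .
\end{equation}
\begin{enumerate}
\item[(a)] Each $F_j$ is $C^\infty$, $\norm{\nabla^2F_j}_2\le C$, and
$F_j(w)=\frac12\norm w^2$ for $\norm w\ge1/2$. Moreover $F_j(0)=0$, the vector
$\nabla F_j(0)$ depends neither on $j$ nor on the data, and $F\ge-CTr^2$.
\item[(b)] If $\norm{\nabla F(w)}\le0.1c_0rB^{-1/4}$, then $\tau_T\ge1/2$ at $w$.
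\end{enumerate}
\end{proposition}

\begin{proof}
The first two derivatives of $\varphi$ are bounded independently of $n_0$. Each
term of \eqref{eq:R} involves at most three blocks, and each block occurs in a
bounded number of terms. So the first sum, which depends on $z$ alone, has Hessian
of norm at most $C\sqrt B$, and the rest has Hessian of norm at most $C$. In the
coordinates $w$ this gives $\norm{\nabla^2\tilde F_j}_2\le C$. Near the origin
$R_j=8\tau_0$, so $\tilde F_j(0)=0$ and $\norm{\nabla\tilde F_j(0)}=8r$. Thus
$\tilde F_j$ and its gradient are bounded by $C$ on the unit ball. Together with
$|R|\le CT$, this proves (a).

Fix $c_0$ so that the second term of $F_j$ has gradient of norm at most $1/8$
everywhere. Then $\norm{\nabla F(w)}\ge1/4$ for $\norm w\ge3/8$, so the point in
(b) has $\norm w<3/8$. There the first term of $F$ has gradient $c_0\mu w$ with
$\mu\ge0$, and $\mu=0$ if $\norm w\le1/4$. With $\mu_z=1+\mu\sqrt B$ and
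$\mu_y=1+\mu$,
\[
\nabla F(w)=c_0r\big(B^{-1/4}(\mu_zz-\nabla_zR),\ \mu_yy-\nabla_yR\big).
\]
Both residuals in Lemma~\ref{le:chain} are therefore at most $0.1$. In particular
$\norm{z_k}\le C/\mu_z$ and $\norm{y_k}\le C$ for all $k$. If $\mu\ge1$, this gives
$\norm w^2\le CTr^2$. If $\mu\le1$, Lemma~\ref{le:chain} gives
$\norm w^2\le C(\sqrt B+T)r^2$. For small $c_1$, both cases yield $\norm w\le1/4$.
Hence $\mu=0$, and Lemma~\ref{le:chain} shows that $\tau_T\ge1/2$.
\end{proof}

The next proof couples the true oracle to a truncated one, as in
\cite{Carmon,Peng,Wu}.

\begin{lemma}\label{le:hide}
Let $b=\lceil B/100\rceil$ and $n_0\ge C\log(2TB)$. Suppose a randomized procedure
adaptively makes at most $bT$ queries $(j,w)$ and receives $F_j(w)$ and
$\nabla F_j(w)$. With probability at least $9/10$, the data are regular and
$\tau_T<1/4$ at every queried point.
\end{lemma}

\begin{proof}
Fix the internal randomness. For $k\in[T]$, define $F_j^{(k)}$ like $F_j$, but with
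$t_i$ and $\tau_i$ replaced by $0$ for all $i\ge k$. By \eqref{eq:R}, $F_j^{(k)}$
depends only on $a_{kj}$ and on the rows $(a_{ij'})_{j'}$ with $i<k$. It agrees with
$F_j$ near every point at which
\begin{equation}\label{eq:closed}
t_i<1/4\quad\text{and}\quad\tau_i<1/4\qquad\text{for all }i\ge k,
\end{equation}
because every term containing one of these variables has a factor $\Psi_1$ or
$\Psi_2$ that vanishes there.

Consider a simulated run with $T$ stages of $b$ queries each, in which stage $k$ is
answered by $F_j^{(k)}$. During stage $k$, we expose $a_{kj}$ after a query with
index $j$ has been chosen. At the end of the stage we expose the rest of row $k$.
Each query is a function of the vectors exposed before it. Given those vectors, the
others are still independent Gaussians.

In particular, the vectors of a row, listed in order of exposure, are independent
Gaussians. Outside an event of probability $CTBe^{-cn_0}$, the data are regular and,
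for every row and every $s\le B$, the sum of its first $s$ vectors has norm at most
$2\sqrt s$. Before any query of stage $k$, at most $b-1\le B/100$ vectors of row $k$
have been exposed. They contribute at most $1/5$ to $t_k$ and to $\tau_k$. For
$i\ge k$, the contribution of the unexposed vectors to $t_i$ or $\tau_i$ is
conditionally a centered Gaussian of variance at most $1/n_0$. It reaches $1/20$
with probability at most $e^{-n_0/800}$.

There are at most $2bT^2$ such contributions. By a union bound, with probability at
least $9/10$ the data are regular and every query of every stage $k$ satisfies
\eqref{eq:closed}. On this event the true and simulated runs coincide, by induction
on the queries.
\end{proof}

\subsection{Transfer to the Stiefel Manifold}

The estimates in this subsection assume regular data and \eqref{eq:fit}. Let
$n\ge(m+1)p$. Choose $U_0=\Xin$ and $U_1,\dots,U_m\in\St$ with mutually orthogonal
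ranges. For $w\in\bR^m$ put $U(w)=\sum_{s=1}^mw_sU_s$, so that
$U(w)^\top U(w')=\ip{w,w'}I_p$. We use a small absolute constant $\delta>0$. Until
it is fixed, no constant $C$ depends on it.

For $\norm w<1$ let $\iota(w)=\sqrt2\,w/(1+\sqrt{1-\norm w^2})^{1/2}$. Then
$\frac12\norm{\iota(w)}^2=1-\sqrt{1-\norm w^2}$ and $\norm{\iota(w)}\ge\norm w$. The
Jacobian of $\iota$ is symmetric with eigenvalues at least one. The function
\[
h_j(w)=\delta^2F_j(\iota(w)/\delta)-\tfrac12\norm{\iota(w)}^2
\]
vanishes for $\norm w\ge\delta/2$, and we extend it by zero to $\bR^m$.
Proposition~\ref{pr:ball}(a) gives $|h_j|\le C\delta^2$,
$\norm{\nabla h_j}\le C\delta$ and $\norm{\nabla^2h_j}_2\le C$. With
$h=\frac1B\sum_jh_j$, we have
\begin{equation}\label{eq:Phi}
\Phi(w):=h(w)-\sqrt{1-\norm w^2}=\delta^2F(\iota(w)/\delta)-1 .
\end{equation}

Fix a compactly supported $C^\infty$ function $\psi:\bR\to[0,1]$ that equals $0$ on
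$(-\infty,0]$ and $1$ on $[1/2,2]$. For $X\in\Rnp$ let
\[
Z=\sym(U_0^\top X),\quad P_+=\psi(Z),\quad P_-=I_p-P_+,\quad
\theta_\pm=\frac{\tr P_\pm}{p},\quad
v_\pm=\frac1p\big(\ip{U_sP_\pm,X}\big)_{s=1}^m ,
\]
and write $\pi_\pm(X)=(\theta_\pm,v_\pm)$. Let
$H_j(\theta,v)=\theta\Psi_1(\theta)h_j(v/\theta)$, understood as $0$ for
$\theta\le1/4$. Define
\[
\phi_j(X)=pH_j(\pi_+(X))-pH_j(\pi_-(X)),\qquad
\hat f(X)=-\ip{U_0,X}+\frac1B\sum_j\phi_j(X).
\]
These functions are $C^\infty$. The \emph{probe points} of $X$ are the points
$\iota(v_\pm/\theta_\pm)/\delta$, for those signs with $\theta_\pm>1/4$ and
$\norm{v_\pm}<\theta_\pm$. There are at most two, and they do not depend on the
data. The value and gradient of $\phi_j$ at $X$ can be computed from those of $F_j$
at the probe points.

\begin{lemma}\label{le:smooth}
On $\cB$, the maps $\pi_\pm$ are $(C/\sqrt p)$-Lipschitz, $\nabla\phi_j$ is
$C$-Lipschitz, and $\norm{\nabla\phi_j}_2\le C\delta$. Moreover, for each $X\in\cB$
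there are $g_0\in\bR$ and $g_\pm\in\bR^m$ with $\norm{g_\pm}\le C\delta$ such that
\begin{equation}\label{eq:gradhat}
-\nabla\hat f(X)=(U_0-U(g_+))P_++(U_0+U(g_-))P_-
-U_0\,\rD\psi(Z)\big[g_0I_p+\sym(U(g_++g_-)^\top X)\big].
\end{equation}
\end{lemma}

\begin{proof}
By the Daleckii--Krein formula \cite[Section V.3]{Bhatia}, in an eigenbasis of $Z$
the map $\rD\psi(Z)$ multiplies entries by the divided differences of $\psi$ at the
eigenvalues. In particular it is self-adjoint. For bounds that do not depend on $p$,
write $\psi(Z)=\int\hat\psi(s)e^{\mathrm isZ}ds$ with $\hat\psi$ rapidly decreasing.
Duhamel's formula expresses the first derivative of $e^{\mathrm isZ}$ in a symmetric
direction $M$ as $\mathrm is$ times an average of products $O_1MO_2$. It expresses
the second derivative as $-s^2$ times an average of products $O_1MO_2MO_3$. All the
$O_i$ are unitary. Hence
\[
\norm{\rD\psi(Z)[M]}_2\le C\norm M_2,\quad \nF{\rD\psi(Z)[M]}\le C\nF M,\quad
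\norm{\rD^2\psi(Z)[M,M]}_*\le C\nF M^2 .
\]

For a fixed unit vector $(g_0,g)\in\bR^{1+m}$, let
$\ell(X)=p\ip{(g_0,g),\pi_\pm(X)}=\ip{M,P_\pm}$, where
$M=g_0I_p+\sym(U(g)^\top X)$. On $\cB$ we have $\norm M_2\le3$. For $\xi\in\Rnp$ and
$\dot Z=\sym(U_0^\top\xi)$,
\begin{align*}
\nabla\ell(X)&=U(g)P_\pm\pm U_0\,\rD\psi(Z)[M],\\
\pm\rD^2\ell(X)[\xi,\xi]&=2\ip{U(g)^\top\xi,\rD\psi(Z)[\dot Z]}
+\ip{M,\rD^2\psi(Z)[\dot Z,\dot Z]}.
\end{align*}
So $\norm{\nabla\ell}_2\le C$ and $|\rD^2\ell[\xi,\xi]|\le C\nF\xi^2$. The first
bound gives $\nF{\nabla\ell}\le C\sqrt p$, which is the claim about $\pi_\pm$. For
$\theta\in[0,1]$ we have $\norm{\nabla H_j}\le C\delta$ and
$\norm{\nabla^2H_j}_2\le C$. The chain rule now gives the claims about $\phi_j$. It
also gives \eqref{eq:gradhat}, with
$g_\pm=\frac1B\sum_j\nabla_vH_j(\pi_\pm(X))$.
\end{proof}

Let $\cN\subset\St$ consist of the matrices
\[
X(P,w_+,w_-)=\Big(\sqrt{1-\norm{w_+}^2}\,U_0+U(w_+)\Big)P
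+\Big(-\sqrt{1-\norm{w_-}^2}\,U_0+U(w_-)\Big)(I_p-P),
\]
where $P$ is an orthogonal projector and $\norm{w_\pm}<1/2$. At such a point
$P_+=P$ and $v_\pm=\theta_\pm w_\pm$. Therefore
\begin{equation}\label{eq:onN}
\hat f=p\theta_+\Big[\Psi_1(\theta_+)h(w_+)-\sqrt{1-\norm{w_+}^2}\Big]
-p\theta_-\Big[\Psi_1(\theta_-)h(w_-)-\sqrt{1-\norm{w_-}^2}\Big]\quad\text{on }\cN .
\end{equation}
We next show that every approximate stationary point is close to $\cN$.

\begin{lemma}\label{le:near}
Let $\delta$ be small enough. Suppose $X\in\St$ and
$e:=\nF{\grad\hat f(X)}\le\delta$. Then $P_+=P_+(X)$ is an orthogonal projector, and
some $X'=X(P_+,w_+,w_-)$ with $\norm{w_\pm}\le C\delta$ satisfies
$\nF{X-X'}\le28e$.
\end{lemma}

\begin{proof}
In this proof $O(\delta)$ refers to the spectral norm. Put
$\Lambda=-\sym(X^\top\nabla\hat f(X))$. By Lemma~\ref{le:smooth},
\begin{equation}\label{eq:kkt}
X\Lambda=-\nabla\hat f(X)+\grad\hat f(X)=U_0+O(\delta).
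\end{equation}
So $\Lambda^2=I_p+O(\delta)$, and $\Lambda=Q|\Lambda|$ with $Q$ symmetric and
orthogonal and $|\Lambda|=I_p+O(\delta)$. It follows that $X=U_0Q+O(\delta)$ and
$Z=Q+O(\delta)$. The eigenvalues of $Z$ thus form two clusters near $\pm1$, and
$P_\pm$ are the corresponding spectral projectors. Also
$Q_0:=P_+-P_-=Q+O(\delta)$. The divided differences of $\psi$ vanish within each
cluster and are at most one between the clusters. Hence, for symmetric $M$,
\begin{equation}\label{eq:off}
\nF{\rD\psi(Z)[M]}\le\sqrt2\,\nF{P_+MP_-}.
\end{equation}

Let $Y$ be the sum of the first two terms on the right of \eqref{eq:gradhat}, and
let $\gamma_\pm=(1+\norm{g_\pm}^2)^{-1/2}\ge1/2$. Then
$Y^\top Y=\gamma_+^{-2}P_++\gamma_-^{-2}P_-$. So the singular values of $Y$ are at
least one, and $V:=\cP(Y)=Y(\gamma_+P_++\gamma_-P_-)$. Set
\[
X':=VQ_0=X(P_+,-\gamma_+g_+,-\gamma_-g_-).
\]
For every $g$, the matrix $U(g)^\top X'$ is a linear combination of $P_+$ and $P_-$.
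By \eqref{eq:off}, the last term of \eqref{eq:gradhat} therefore has Frobenius norm
at most $C\delta\nF{X-X'}$. With \eqref{eq:kkt}, this gives
$\nF{X\Lambda-Y}\le e+C\delta\nF{X-X'}$. The polar factor of $X\Lambda$ is $XQ$, so
Lemma~\ref{le:polar}(a) yields
\[
e':=\nF{X-VQ}=\nF{XQ-V}\le2e+C\delta\nF{X-X'} .
\]

It remains to compare $Q$ with $Q_0$. Since $U_0^\top V=\gamma_+P_++\gamma_-P_-$,
\[
P_+\sym(U_0^\top VQ)P_-=\tfrac12(\gamma_++\gamma_-)P_+QP_- .
\]
On the other hand $P_+\sym(U_0^\top X)P_-=0$. Thus $\nF{P_+QP_-}\le2e'$, and
\[
\nF{(Q-Q_0)(Q+Q_0)}=\nF{QQ_0-Q_0Q}=2\sqrt2\,\nF{P_+QP_-}\le6e' .
\]
The singular values of $Q+Q_0=2Q+O(\delta)$ are at least one, so
$\nF{Q-Q_0}\le6e'$. Hence $\nF{X-X'}\le7e'\le14e+C\delta\nF{X-X'}$. The claim
follows once $C\delta\le1/2$.
\end{proof}

\begin{proposition}\label{pr:transfer}
The constant $\delta$ can be fixed so that the following statements hold.
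\begin{enumerate}
\item[(a)] $\hat f(U_0)-\min_{\St}\hat f\le CpTr^2$.
\item[(b)] If $X\in\St$ and $e=\nF{\grad\hat f(X)}\le\delta$, then
$\norm{\nabla F}\le Ce/(\delta\sqrt p)$ at some probe point of $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\hat f(U_0)=p\Phi(0)=-p$. A minimizer is stationary, so it lies in
$\cN$ by Lemma~\ref{le:near}. The first bracket in \eqref{eq:onN} is a convex
combination of $\Phi(w_+)\ge-1-CTr^2$ and $-\sqrt{1-\norm{w_+}^2}\ge-1$. The second
bracket is negative for small $\delta$. Hence $\min_{\St}\hat f\ge-p(1+CTr^2)$.

(b) Take $X'$ from Lemma~\ref{le:near}. By Lemma~\ref{le:smooth}, \eqref{eq:Glip}
applies to $\hat f/C$, so $\nF{\grad\hat f(X')}\le Ce$. The numbers $\theta_\pm$ are
the same at $X$ and $X'$, and they sum to one. Choose a sign $\circ\in\{+,-\}$ with
$\theta_\circ\ge1/2$. The corresponding bracket in \eqref{eq:onN} is then
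$\Phi(w_\circ)$. The map $w_\circ\mapsto X(P_+,w_+,w_-)$ takes values in $\St$, and
its derivative has norm at most $C\sqrt p$. Differentiating \eqref{eq:onN} along it
gives
\[
p\theta_\circ\norm{\nabla\Phi(w_\circ)}\le C\sqrt p\,e .
\]
Let $w=v_\circ(X)/\theta_\circ$. Lemma~\ref{le:smooth} gives
$\norm{w-w_\circ}\le Ce/\sqrt p$. For small $\delta$, both points lie in the ball of
radius $1/2$, where $\nabla\Phi$ is $C$-Lipschitz. So
$\norm{\nabla\Phi(w)}\le Ce/\sqrt p$. Finally, \eqref{eq:Phi} gives
$\delta\norm{\nabla F(\iota(w)/\delta)}\le\norm{\nabla\Phi(w)}$, and
$\iota(w)/\delta$ is a probe point of $X$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Recall that $L=1$. Let $\Nalg$ be the worst-case expected number of queries, which
we may assume to be finite. Suppose the output satisfies
$\Gap(\bX)\le10\epsilon\le1$. Then $\bar X\in\cB$ and
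$\nF{\cP(\bar X)-\bar X}\le\nF{\bar X^\top\bar X-I_p}\le\sqrt{10\epsilon}$. By
\eqref{eq:Glip},
\begin{equation}\label{eq:succ}
\nF{\grad f(\cP(\bar X))}\le13\sqrt{10\epsilon}\le42\sqrt\epsilon .
\end{equation}
Call a run \emph{successful} if it makes at most $10\Nalg$ queries and
\eqref{eq:succ} holds. By Markov's inequality, a run on any instance in the class is
successful with probability at least $4/5$. We bound $\Nalg$ by each term of $\cQ$ in
turn.

\paragraph{The term $q_*\kappa$.}
Let $B\le N$. By Proposition~\ref{pr:ball}(a), the matrix
$\nabla\phi_j(U_0)=U(\delta\nabla F_j(0))$ depends neither on $j$ nor on the data.
Let $\phi_0$ be the linear function with this gradient, and put
$\chi=N/(B\lfloor N/B\rfloor)\le2$. For each $j\in[B]$, assign to a fixed group of
$\lfloor N/B\rfloor$ samples the cost
\[
C_0^{-1}\big(-\ip{U_0,X}+\phi_0(X)+\chi(\phi_j(X)-\phi_0(X))\big).
\]
Assign $C_0^{-1}(-\ip{U_0,X}+\phi_0(X))$ to the remaining samples. Then
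$f=\hat f/C_0$, and the variance at $\Xin$ is zero. By Lemma~\ref{le:smooth}, an
absolute constant $C_0\ge1$ makes every sample gradient $1$-Lipschitz on $\cB$ and
gives $\norm{\nabla f}_2\le1$ there.

We take
\[
B=\lceil c_3q_*^2\rceil,\qquad r^2=C_1\sqrt B\,\frac\epsilon p,\qquad
T=\Big\lfloor\frac{c_2\kappa}{\sqrt B}\Big\rfloor,
\]
and choose the constants in the following order.
\begin{itemize}
\item Choose $C_1$ so that the bound in Proposition~\ref{pr:transfer}(b) with
$e=42C_0\sqrt\epsilon$ is at most $0.1c_0rB^{-1/4}=0.1c_0\sqrt{C_1\epsilon/p}$.
\item We have $pTr^2\le C_1c_2\Delta\le2C_1c_2p$. Choose $c_2\le1$ so that
$Tr^2\le c_1$ and the bound in Proposition~\ref{pr:transfer}(a) is at most $\Delta$.
\item Let $c$ be the constant in the hypothesis on $\epsilon$. By \eqref{eq:Q},
$\sqrt Br^2=C_1B\epsilon/p\le C_1(c_3+c)$ and $\sqrt B\le(\sqrt{c_3}+c)\kappa$.
Choose $c_3\le1$ and $c$ so that $\sqrt Br^2\le c_1$, $T\ge4$ and
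$42C_0\sqrt\epsilon\le\delta$.
\end{itemize}
Then $B\le N$ and \eqref{eq:fit} holds, so regular data give an instance in the
class. Since $T\le\kappa$ and $B\le\kappa^2+1$, the smallest $n_0$ allowed by
Lemma~\ref{le:hide} gives $(m+1)p\le Cp\kappa\log\kappa\le n$.

Suppose that $20\Nalg+2\le bT$, where $b=\lceil B/100\rceil$. Run the algorithm on
the random instance for at most $10\Nalg$ queries, answering each through its probe
points. If it stops, also query the probe points of $\cP(\bar X)$. This procedure
makes at most $bT$ queries to the functions $F_j$. With probability at least
$\frac9{10}\cdot\frac45$, the data are regular and the run is successful. In that
case Propositions~\ref{pr:transfer}(b) and~\ref{pr:ball}(b) show that
$\tau_T\ge1/2$ at a queried point. This contradicts Lemma~\ref{le:hide}. Hence
\[
20\Nalg>bT-2\ge\frac{bT}2\ge\frac{c_2\sqrt B\,\kappa}{400}
\ge\frac{c_2\sqrt{c_3}}{400}\,q_*\kappa .
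\]

\paragraph{The term $\min\{N,\sigma^2/\epsilon\}$.}
Since $q_*\kappa\ge1$, we may assume $\sigma^2\ge10^4\epsilon$. We use a standard
two-point argument. Let $\vartheta=100\sqrt{\epsilon/p}$, which is at most $\pi/4$
for small $c$, and put
\[
V_\pm=\cos\vartheta\,U_0\pm\sin\vartheta\,U_1,\qquad
s=\lceil10^4N\epsilon/\sigma^2\rceil\le N .
\]
Pick a sign and a set of $s$ samples uniformly at random. Give these samples the
cost $-\ip{U_0+\frac Ns(V_\pm-U_0),X}$, and give the others the cost $-\ip{U_0,X}$.
Then $f=f_\pm:=-\ip{V_\pm,\cdot}$. The variance is at most
$Np\vartheta^2/s\le\sigma^2$, and the initial gap is
$p(1-\cos\vartheta)\le5000\epsilon\le\Delta$. So these instances are in the class.

For $X\in\St$,
\[
\nF{\grad f_\pm(X)}\ge\nF{(I_n-XX^\top)V_\pm}
=\tfrac1{\sqrt2}\nF{XX^\top-V_\pm V_\pm^\top}.
\]
By the triangle inequality, the two gradient norms sum to at least
$\sqrt p\sin2\vartheta\ge100\sqrt\epsilon$. No output therefore satisfies
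\eqref{eq:succ} for both signs. Until one of the $s$ samples is queried, the run
coincides with the run in which every cost is $-\ip{U_0,X}$. The first $10\Nalg$
queries of that run meet the random set with probability at most $10\Nalg s/N$.
Hence $\frac45\le\frac12+10\Nalg s/N$, and
$\Nalg\ge0.03N/s\ge c\min\{N,\sigma^2/\epsilon\}$.

The two bounds together give $\Nalg\ge c\cQ$.
\end{proof}

\end{appendices}

\end{document}
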